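\documentclass{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\PF}{\Pr\nolimits_F}

\title{On the admissibility of Buehler bounds on the mean:\\ a proof one sample at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a distribution has known finite support, each total order of its possible i.i.d.\ samples determines a lower confidence bound on its mean, called a Buehler bound. Learned-Miller and Bissias proved that the admissible bounds are exactly the Buehler bounds that are unchanged by every reordering of their ties. We give a short proof from the definitions. To see that such a bound cannot be improved at a given sample, we list that sample last among those tied with it and use the validity of the competing bound once. The same argument shows that admissibility can be tested with one optimization per sample. We also give short proofs of their two other headline results: an $N$-element sample space carries at most $(N-1)!$ admissible bounds, and outside trivial cases it carries at least two.
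\end{abstract}

\tableofcontents

\section{Introduction}

Let $S$ be a known finite set of real numbers, and suppose that we observe $n$ independent draws from an unknown distribution on $S$. A lower confidence bound on the mean is \emph{valid} if, whatever the distribution, it exceeds the mean with probability at most $\alpha$. A valid bound is \emph{admissible} if no valid bound is at least as large at every sample and larger at one. This paper concerns the description of all admissible bounds.

The starting point is the construction of \citet{Buehler1957}, which takes an order on the samples and returns the largest valid bound that is non-decreasing along it. Proofs of this property appear in \citet{JobeDavid1992} and \citet{LloydKabaila2003}, and for general sample spaces in \citet{BLM2026}. Less was known about competitors that follow a different order. \citet{KabailaLloyd2003} and \citet[Proposition~2]{Wang2010} showed that refining the ties of an ordering cannot weaken the resulting bound. Admissibility was proved for particular bounds without ties by \citet[Proposition~3]{Wang2010}, within a restricted class, and by \citet{MattnerTasto2014}.

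The full characterization is due to \citet[Theorem~3.9]{LMB}, whose results we cite by their numbers in the September 2026 version. A Buehler bound is admissible if and only if every order with which it is consistent reproduces it. The substantial direction is that this invariance implies admissibility (their Lemma~3.8). Their proof replaces a supposed dominating bound by the Buehler bound of its own order, and sets aside the case in which the original bound is also consistent with that order. It then merges the two orders into a third, and finds a contradiction at the first position where the third departs from the second. We know of no other proof.

The proof given here needs none of these steps. It fixes a sample $\x$ and chooses a single order, in which $\x$ comes last among its ties. Every later sample then has a strictly larger bound, so a competitor that is no smaller anywhere can satisfy the validity constraint only by agreeing with the original bound at $\x$. The competitor is never sorted or replaced, and no two orders are compared.

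Examining a procedure at one point at a time is an old idea. \citet{Casella1986} and \citet{Wang2014} refine binomial intervals by moving individual endpoints. Closest in spirit is \citet[Proposition~3.4]{Ming2026}, who show that a rule for merging independent e-values into a p-value is admissible exactly when every attempt to lower it at one point destroys validity. That result does not involve sample orders or Buehler bounds. What we add is the choice of order just described, which turns invariance under reordering directly into a statement about one sample.

We prove the following, using no outside results.

\begin{itemize}
\item \textbf{The characterization of admissibility.} Theorem~\ref{thm:main} contains both Theorem~3.9 of \citet{LMB} and their Lemma~3.1, that every admissible bound is a Buehler bound. The entire argument consists of Lemma~\ref{lem:basic} and the two paragraphs that prove the theorem.
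\item \textbf{A test with one equation per sample.} Corollary~\ref{cor:test} replaces the search over all reorderings of ties by $N$ equations, where $N$ is the number of possible samples.
\item \textbf{The number of admissible bounds.} Corollary~\ref{cor:count} and Theorem~\ref{thm:noopt} recover, with shorter proofs, the upper bound $(N-1)!$ and the non-existence of an optimal bound.
\end{itemize}

\subsection{Samples, bounds, and validity}

Fix a non-empty finite set $S\subset\mathbb{R}$, a sample size $n\geq 1$, and $\alpha\in(0,1)$. Let $\mathcal{F}$ be the set of all distributions on $S$, including those that give some points no mass. Write $\mu(F)$ for the mean of $F\in\mathcal{F}$.

\begin{definition}[sample space]
The \textbf{sample space} $\Omega$ is the set of non-decreasing $n$-tuples with entries in $S$, and $N=|\Omega|$. For $A\subseteq\Omega$, we write $\PF(A)$ for the probability that $n$ independent draws from $F$, once sorted, form an element of $A$.
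\end{definition}

\begin{definition}[bound, error set, and validity]
A \textbf{bound} is any function $B:\Omega\to[-\infty,\infty]$. Under $F$, it \textbf{errs} at $\x$ if $B(\x)>\mu(F)$, and the samples at which it errs form its \textbf{error set}. The bound is \textbf{valid} if, under every $F\in\mathcal{F}$, its error set has probability at most $\alpha$.
\end{definition}

\subsection{Dominance and admissibility}

We write $C\geq B$ if $C(\x)\geq B(\x)$ for all $\x\in\Omega$, and say that $C$ \textbf{weakly dominates} $B$.

\begin{definition}[admissible and optimal bounds]
A valid bound $B$ is \textbf{admissible} if the only valid bound $C\geq B$ is $B$ itself. It is \textbf{optimal} if it weakly dominates every valid bound.
\end{definition}

\section{Bounds built from a sample order}

\subsection{Upper sets and the Buehler construction}

\begin{definition}[order, upper set, and consistency]
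An \textbf{order} $U$ is a list containing each element of $\Omega$ once. The \textbf{upper set} $U_{\x}$ consists of $\x$ and the samples listed after it. A bound is \textbf{consistent} with $U$ if it is non-decreasing along the list.
\end{definition}

The orders with which $B$ is consistent are obtained by sorting $\Omega$ by the value of $B$ and arranging each group of tied samples in any way. In particular, there is always at least one.

\begin{definition}[Buehler bound]
The \textbf{Buehler bound} of an order $U$ is
\begin{equation}\label{eq:buehler}
B_U(\x)=m(U_{\x}),\qquad\text{where}\qquad m(A)=\inf\{\mu(F): F\in\mathcal{F},\ \PF(A)>\alpha\}
\end{equation}
and $\inf\emptyset=\infty$.
\end{definition}

This is the conditionally optimal bound $B_U^*$ of \citet{LMB}. They also write it as a minimum over the closure of the same set of distributions, which gives the same number because $\mu$ is continuous.

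\subsection{Validity and conditional optimality}

Parts (a) and (c) of the next lemma are Buehler's classical result. Part (b) is the usual proof of (c), stopped before consistency is invoked, so that it applies to every valid bound.

\begin{lemma}[basic properties of Buehler bounds]\label{lem:basic}
Let $U$ be an order and let $C$ be a valid bound.
\begin{enumerate}
\item[(a)] $B_U$ is valid.
\item[(b)] For each $\x\in\Omega$ there is a $\y\in U_{\x}$ with $C(\y)\leq B_U(\x)$.
\item[(c)] If $C$ is consistent with $U$, then $C\leq B_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $F$. If $B_U$ errs at all, let $\x$ be the first sample in $U$ at which it does. The error set lies in $U_{\x}$, and $\PF(U_{\x})\leq\alpha$, since otherwise \eqref{eq:buehler} would give $B_U(\x)\leq\mu(F)$.

(b) Let $\y$ minimize $C$ over $U_{\x}$. If $\PF(U_{\x})>\alpha$, then the valid bound $C$ cannot err on all of $U_{\x}$, so $C(\y)\leq\mu(F)$. Take the infimum over such $F$.

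(c) With $\y$ as in (b), consistency gives $C(\x)\leq C(\y)\leq B_U(\x)$.
\end{proof}

\section{Ties, total orders, and admissibility}

\subsection{The characterization}

\begin{theorem}[Learned-Miller and Bissias]\label{thm:main}
A bound $B$ is admissible if and only if $B=B_U$ for every order $U$ with which $B$ is consistent.
\end{theorem}

\begin{proof}
Suppose that $B$ is admissible and consistent with $U$. By Lemma~\ref{lem:basic}(a) and (c), $B_U$ is valid and $B_U\geq B$. Hence $B_U=B$.

Conversely, suppose that the condition holds. Then $B$ is a Buehler bound, so it is valid. Let $C\geq B$ be valid and fix $\x\in\Omega$. Let $U$ sort the samples by $B$, \emph{placing $\x$ last among the samples tied with it}. By Lemma~\ref{lem:basic}(b), some $\y\in U_{\x}$ satisfies
\[
B(\y)\leq C(\y)\leq B_U(\x)=B(\x).
\]
Every sample after $\x$ has a strictly larger value of $B$, so $\y=\x$, and the display gives $C(\x)=B(\x)$. As $\x$ was arbitrary, $C=B$.
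\end{proof}

Taking $B=B_T$ for an order $T$ gives Theorem~3.9 of \citet{LMB}. In their terminology, $B_T$ is inadmissible exactly when it has a breakable tie. Since every bound is consistent with some order, the theorem also shows that every admissible bound is a Buehler bound.

\begin{remark}
The proofs above only compare values, so infinite bounds need no separate treatment. They also use nothing about means or i.i.d.\ sampling. They apply unchanged to any real parameter of any family of distributions on a finite set.
\end{remark}

\subsection{Consequences}

The proof of Theorem~\ref{thm:main} consults only one upper set for each sample. This gives a simpler criterion.

\begin{corollary}[one equation per sample]\label{cor:test}
A valid bound $B$ is admissible if and only if
\begin{equation}\label{eq:test}
B(\x)=m\bigl(\{\x\}\cup\{\y\in\Omega:B(\y)>B(\x)\}\bigr)\qquad\text{for every }\x\in\Omega.
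\end{equation}
In particular, every injective Buehler bound is admissible.
\end{corollary}

\begin{proof}
For the order $U$ chosen for $\x$ in the proof of Theorem~\ref{thm:main}, the set in \eqref{eq:test} is $U_{\x}$, so the equation reads $B(\x)=B_U(\x)$. It is necessary by the theorem. It is sufficient because the second paragraph of that proof uses only these equations and the validity of $B$.

Upper sets shrink along an order $T$, so $B_T$ is non-decreasing along $T$ by \eqref{eq:buehler}. If $B_T$ is injective, the set in \eqref{eq:test} is therefore $T_{\x}$, and the equation is the definition of $B_T$.
\end{proof}

A group of $k$ tied samples has $k!$ arrangements, which produce $2^k-1$ different upper sets for its members. Only $k$ of these sets need to be examined.

\begin{corollary}[counting admissible bounds]\label{cor:count}
There are at most $(N-1)!$ admissible bounds.
\end{corollary}

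\begin{proof}
Let $s=\min S$ and $\mathbf{s}=(s,\ldots,s)$, and let $B$ be admissible. Since $B$ is a Buehler bound, \eqref{eq:buehler} gives $B\geq s$ everywhere. Validity under the point mass at $s$ gives $B(\mathbf{s})\leq s$. So $B$ is consistent with one of the $(N-1)!$ orders that begin with $\mathbf{s}$, and by Theorem~\ref{thm:main} it is the Buehler bound of that order.
\end{proof}

The next consequence uses finiteness in the same way as Proposition~3.3 of \citet{LMB}.

\begin{corollary}[admissible improvements exist]\label{cor:complete}
Every valid bound $C$ is weakly dominated by an admissible bound.
\end{corollary}

\begin{proof}
The Buehler bounds that weakly dominate $C$ form a finite set, which is non-empty by Lemma~\ref{lem:basic}(c). Let $B$ be a maximal element of it. If $B$ is consistent with $U$, then $B_U\geq B$ by Lemma~\ref{lem:basic}(a) and (c), so $B_U=B$ by maximality. Theorem~\ref{thm:main} now shows that $B$ is admissible.
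\end{proof}

\begin{example}
Let $S=\{0,1\}$, $n=2$, and $\alpha=1/4$, and write the samples as $00$, $01$, and $11$. Every set containing $00$ has $m=0$, while
\[
m(\{11\})=\tfrac12,\qquad m(\{01\})=\tfrac{2-\sqrt2}{4}\approx 0.146,\qquad m(\{01,11\})=1-\tfrac{\sqrt3}{2}\approx 0.134.
\]
The Buehler bound of the order $(01,00,11)$ is $0$ at both $01$ and $00$. It fails \eqref{eq:test} at $01$, because $m(\{01,11\})>0$, so it is inadmissible. The two orders that begin with $00$ give distinct injective bounds, and by Corollaries~\ref{cor:test} and~\ref{cor:count} these are all the admissible bounds.
\end{example}

\section{On the absence of an optimal bound}

The following is Theorem~4.2 of \citet{LMB}, who note that the case $\alpha<1/2$ follows from \citet{KabailaLloyd2000}. We use the same two samples as they do. In place of their lemma on the strict separation of Buehler bounds, and their tracking of values along chains of improvements, we write down two valid bounds that have no common valid improvement.

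\begin{theorem}[no optimal bound]\label{thm:noopt}
If $|S|\geq2$ and $n\geq2$, then for every $\alpha\in(0,1)$ there are at least two admissible bounds, and there is no optimal bound.
\end{theorem}

\begin{proof}
Applying an increasing affine map to $S$ and to the values of all bounds preserves validity and dominance, so assume that $\min S=0$ and $\max S=1$. Let $\va=(1,\ldots,1)$ and $\vb=(0,1,\ldots,1)$. A distribution $F$ with mean $p$ has mass at most $p$ at $1$ and at most $1-p$ at $0$. Hence
\[
\PF(\{\va\})\leq f(p):=p^n,\qquad \PF(\{\vb\})\leq g(p):=np^{n-1}(1-p),
\]
with equality when $F$ is the Bernoulli distribution with mean $p$.

The continuous function $\max(f,g)$ equals $0$ at $p=0$ and $1$ at $p=1$. Let $t\in(0,1)$ be the first point at which it equals $\alpha$. Let $C_{\va}$ be the bound that equals $t$ at $\va$ and $0$ elsewhere, and define $C_{\vb}$ likewise. Each of them can err only at its one special sample, and only when $p<t$, in which case that sample has probability less than $\alpha$. So both are valid.

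Since $f(t)$ and $g(t)$ are both positive, $f(t)+g(t)>\alpha$. By continuity, $f(p)+g(p)>\alpha$ for some $p\in(0,t)$. Under the Bernoulli distribution with this mean, a bound that weakly dominates both $C_{\va}$ and $C_{\vb}$ errs at both $\va$ and $\vb$, so it is invalid. Thus no bound is optimal, and the admissible bounds that Corollary~\ref{cor:complete} provides above $C_{\va}$ and $C_{\vb}$ are distinct.
\end{proof}

\section{Summary of results}

The characterization of admissible bounds by \citet{LMB} rests on one inequality: on any upper set, a valid bound is somewhere no larger than the Buehler value of that set. Applied to a bound consistent with the order, it gives Buehler's conditional optimality. Applied to an arbitrary competitor, with a chosen sample placed last among its ties, it gives admissibility. The upper limit of $(N-1)!$ admissible bounds follows at once, and two explicit bounds rule out an optimal one.

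Corollary~\ref{cor:test} reduces the admissibility of a Buehler bound to $N$ evaluations of $m$. Each evaluation is still a polynomially constrained optimization over the simplex, and we have not addressed its cost.

\section{Disclosure}

This paper was written by an AI system. Theorems~\ref{thm:main} and~\ref{thm:noopt}, Corollary~\ref{cor:count}, and the admissibility of injective Buehler bounds are results of \citet{LMB}, and Lemma~\ref{lem:basic} is classical. The contribution is the shorter proofs and the criterion \eqref{eq:test}.

\end{document}
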